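# Sharp Approximation Rates for MCMC-Net: Two Contrast Thresholds in Level-Set Electrical Impedance Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** MCMC-Net replaces the forward map of a Bayesian inverse problem by an encoder with $P$ outputs followed by a neural network. Majee, Abhishek, Strauss and Khan showed, without a rate, that the resulting forward and posterior errors can be made small. We determine the optimal rate for planar electrical impedance tomography with a Matérn level-set prior of smoothness $\nu>2$. It is $P^{-\beta+o(1)}$, where $\beta$ is an explicit function of $\nu$ and the conductivity contrast $K$. The exponent changes form at $K=\cot^2(3\pi/16)$ and at $K=3+2\sqrt2$.

Values on a regular grid and a ReLU network of polynomial size attain this rate. No linear encoder improves the exponent, whatever approximator follows it. The same exponent is optimal for the Hellinger error of the posterior, averaged over the data. We also find the optimal exponent for point encoders in quantitative photoacoustic tomography.

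## 1. Introduction

Markov chain Monte Carlo (MCMC) for an inverse problem governed by a PDE needs one forward solve per proposal. MCMC-Net [1] avoids these solves by passing $P$ grid values of the unknown to a neural network. The main theorem of [1] is a universal approximation theorem for electrical impedance tomography (EIT) and quantitative photoacoustic tomography (QPAT). Convergence of the posterior follows from it. The theorem does not say how large $P$ or the network must be, or whether another encoder would do better. These are the questions we address.

### 1.1. Background

Bayesian level-set inversion was developed in [2, 3], and encoder–approximator error decompositions in [4]. The closest quantitative results concern *(i)* holomorphic or Lipschitz operators with Gaussian inputs [5, 6]; *(ii)* parametrized deformations of a reference shape [7]; and *(iii)* the Dirichlet-to-Neumann map of $C^2$ conductivities satisfying a smallness condition [8]. None of them covers level-set EIT. There the conductivity jumps, the interfaces change topology, and the forward map is discontinuous, for example at a constant level-set function equal to a threshold.

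Several of our tools come from earlier work. Gaussian Poincaré inequalities are used for dimension reduction in [9], and [10] relates conditional variances to Hellinger errors. Our energy estimate adapts the argument of Piccinini and Spagnolo [11]. The lower bound uses the classical checkerboard singularity [11, 12] and a three-annulus argument in the manner of Simon [13]. The emulation of a Galerkin solver by a network follows [14, 15].

### 1.2. Contribution

- We find the exact approximation exponent for planar level-set EIT at every contrast (Theorem 1). Any finite number of phases is allowed, and interfaces may meet the boundary. To our knowledge, no matching bounds were known for this problem.
- The upper bound uses the grid encoder of [1]. The lower bound holds for all linear encoders, including Fourier, Karhunen–Loève and learned ones.
- We find the exact exponent for point encoders in QPAT with a star-shaped inclusion (Theorem 2).
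- We transfer the upper and the lower bounds to the posterior (Theorem 3).

### 1.3. Organization

Section 2 sets up the Bayesian problem, and Section 3 describes the imaging models. Section 4 contains the theorems and their proofs, and Section 5 concludes. Two PDE lemmas are proved in the appendices.

## 2. Bayesian Inverse Problems

### 2.1. True and surrogate posteriors

Let $w\sim\mu_0$ and $y\mid w\sim N(\mathcal G(w),\Sigma)$, with $\Sigma$ positive definite. Write $L_y(w)$ for the density of this normal law at $y$. The data have density $Z_y=\mathbb E L_y(w)$, and the posterior is $d\mu^y=Z_y^{-1}L_y\,d\mu_0$. A surrogate $\mathcal G_\theta$ defines $L_y^\theta$ and $\mu^y_\theta$ in the same way. For probability measures $\tilde\mu^y\ll\mu_0$, put
$$
d_{\rm Hell}(\mu^y,\tilde\mu^y)^2=\frac12\,\mathbb E\Big(\sqrt{\tfrac{d\mu^y}{d\mu_0}}-\sqrt{\tfrac{d\tilde\mu^y}{d\mu_0}}\Big)^2,\qquad
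\bar d(\tilde\mu)^2=\int d_{\rm Hell}(\mu^y,\tilde\mu^y)^2Z_y\,dy .
$$
We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The quantity $\mathsf V(F\mid Y)=\|F-\mathbb E[F\mid Y]\|_2^2$ is the least mean-square error with which a function of $Y$ approximates $F$. The symbol $\lesssim$ hides constants independent of the discretization parameters. An event is *negligible* if its probability is smaller than every power of the small parameter in use.

### 2.2. Two Gaussian tools

Let $w$ be a centred Gaussian field with Cameron–Martin space $\mathcal H$. For Lipschitz $F$, the Gaussian Poincaré inequality [16, Section 5.5] states that
$$
\operatorname{Var}F(w)\le \mathbb E\sup_{\|v\|_{\mathcal H}\le1}|DF(w)v|^2. \tag{1}
$$
Given finitely many point values $\mathcal Ew$, the residual $w-\mathbb E[w\mid\mathcal Ew]$ is independent of $\mathcal Ew$ and has Cameron–Martin space $\mathcal H\cap\ker\mathcal E$. So (1), with the supremum restricted to this space, bounds $\mathsf V(F\mid\mathcal Ew)$.

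For lower bounds, let $\phi_1,\dots,\phi_N\in\mathcal H$ have Gram matrix $\Gamma\le\mathrm{Id}$. Let $\hat\phi_j$ be their Paley–Wiener variables, so that $\mathbb E[\hat\phi_jw(x)]=\phi_j(x)$. Add an independent $N(0,\mathrm{Id}-\Gamma)$ vector to $(\hat\phi_j)$ and call the sum $\xi$. Computing covariances gives
$$
w=\tilde w+\sum_j\xi_j\phi_j,\qquad \xi\sim N(0,\mathrm{Id})\text{ independent of }\tilde w. \tag{2}
$$
The variables $\operatorname{sgn}(\xi_j)1_{1\le|\xi_j|\le2}$ are centred, orthogonal and of norm at most one. Bessel's inequality therefore gives, for bounded $F$,
$$
\mathsf V(F\mid\tilde w)\ge\sum_j\mathbb Eb_j^2,\qquad
b_j=\mathbb E\big[1_{1\le\xi_j\le2}\big(F(w)-F(w-2\xi_j\phi_j)\big)\,\big|\,\tilde w\big]. \tag{3}
$$
Suppose that $\|\Gamma\|\lesssim\log^{-2}(1/h)$ and $N\lesssim h^{-2}$, with $h$ small. Then $\{\max_j|\hat\phi_j|>1\}$ is negligible, and outside this event
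$$
\mathbb P(1\le\xi_j\le2\mid w)\gtrsim1\quad\text{for all }j. \tag{4}
$$

## 3. The Two Imaging Inverse Problems

### 3.1. Electrical impedance tomography

Let $\Omega\subset\mathbb R^2$ be a bounded, connected, smooth domain. The electrodes are disjoint boundary arcs $e_1,\dots,e_L$ with contact impedances $z_l>0$. Let $\mathbb R^L_\diamond$ be the space of vectors with zero sum. For a current $I\in\mathbb R^L_\diamond$, the complete electrode model [17] determines $(u,U)\in H^1(\Omega)\times\mathbb R^L_\diamond$ by
$$
\int_\Omega\sigma\nabla u\cdot\nabla v+\sum_l\frac1{z_l}\int_{e_l}(u-U_l)(v-V_l)=I\cdot V\quad\text{for all }(v,V). \tag{5}
$$
Thus $U=R(\sigma)I$, with $R(\sigma)$ symmetric. All our conductivities lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. The forms (5) are therefore uniformly coercive, and $(u,U)$ is uniformly bounded. Also $\|u-u'\|_{H^1}\lesssim\|(\sigma-\sigma')\nabla u\|_{L^2}$, so $u$ is continuous under convergence of $\sigma$ in measure.

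Put $f(\sigma)=I\cdot R(\sigma)I$. The standard monotonicity inequality [18] is
$$
\int_\Omega\frac\sigma{\sigma'}(\sigma'-\sigma)|\nabla u|^2\le f(\sigma)-f(\sigma')\le\int_\Omega(\sigma'-\sigma)|\nabla u|^2, \tag{6}
$$
where $u$ is the potential for $\sigma$. In particular, $f$ has derivative $-|\nabla u|^2$.

Fix $M\ge2$, thresholds $-\infty=c_0<c_1<\dots<c_M=\infty$, and positive values $\sigma_1,\dots,\sigma_M$ with $\sigma_i\ne\sigma_{i+1}$. Let $H(t)=\sigma_i$ for $c_{i-1}\le t<c_i$, and let $\mathcal C=\{c_1,\dots,c_{M-1}\}$. For nonzero currents $I^{(1)},\dots,I^{(J)}$, the forward map is
$$
\mathcal G_{\rm EIT}(w)=\big(R(H(w))I^{(j)}\big)_{j=1}^J .
$$

As in the experiments of [1], $w$ is a centred Matérn field. Its spectral density is proportional to $(k_0^2+|k|^2)^{-\nu-1}$, with $k_0>0$, and we assume $\nu>2$. Then $\mathcal H=H^{\nu+1}(\mathbb R^2)$ with an equivalent norm, and the paths are $C^2$. The prior $\mu_0$ is the law of $w$ on $X=H^{s_0}(\Omega)$, for any fixed $1<s_0<\nu$. Unless indicated otherwise, $C^2$ norms are taken on a fixed closed disc $\Omega'$ whose interior contains $\bar\Omega$.

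### 3.2. Quantitative photoacoustic tomography

Fix $x_0\in\Omega$ and $a_0,a_1>0$. A continuous function $w$ on the circle $\mathbb T$ defines the absorption coefficient
$$
a=a_0+a_11_{A(w)},\qquad A(w)=\{x_0+r(\cos\vartheta,\sin\vartheta):0\le r\le e^{w(\vartheta)}\}.
$$
We take constant diffusion, so that $-\Delta u+au=0$ in $\Omega$, with fixed smooth positive Dirichlet data. Let $(\lambda_k,\varphi_k)$ be the Dirichlet eigenpairs of $-\Delta$, with $\varphi_1>0$. The forward map is $\mathcal G_{\rm QPAT}(w)=(\langle au,\varphi_k\rangle)_{k=1}^{N_d}$. The prior is centred Gaussian with Cameron–Martin space $H^s(\mathbb T)$, where $s>1/2$.

## 4. Optimal Rates for Operator Approximation

As in [1], a surrogate is a composition $\mathcal G_\theta=\mathcal A\circ\mathcal E$.

**Encoder.** A *linear encoder* is any bounded linear map $\mathcal E:X\to\mathbb R^P$. A *point encoder* records the values of $w$ at no more than $P$ fixed points.

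**Approximator.** In upper bounds, $\mathcal A$ is a feedforward ReLU network. In lower bounds, it is an arbitrary Borel map.

### 4.1. The forward operator of EIT

Define the contrast and the associated checkerboard exponent by
$$
K=\max_{i<M}\max\Big\{\frac{\sigma_i}{\sigma_{i+1}},\frac{\sigma_{i+1}}{\sigma_i}\Big\},\qquad \alpha=\frac4\pi\arctan K^{-1/2}\in(0,1),
$$
and set
$$
\beta=\begin{cases}
\nu/2+1/4, & K\le\cot^2(3\pi/16)\approx2.24,\\
\nu/2+\alpha-1/2, & \cot^2(3\pi/16)\le K\le3+2\sqrt2,\\
\nu(1+2\alpha)/4, & K\ge3+2\sqrt2\approx5.83 .
\end{cases}
$$
The two thresholds correspond to $\alpha=3/4$ and $\alpha=1/2$.

**Theorem 1.** *Let $\mathcal G=\mathcal G_{\rm EIT}$ and $\epsilon>0$. The following hold for all sufficiently large $P$.*

*(i) There are a point encoder $\mathcal E$ on a regular grid and a ReLU network $\mathcal A$, of depth $O(\log^2P)$ and with $P^{O(1)}$ weights, such that*
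$$
\|\mathcal G-\mathcal A\circ\mathcal E\|_{L^2(\mu_0)}\le P^{-\beta+\epsilon}.
$$

*(ii) Every linear encoder $\mathcal E:X\to\mathbb R^P$ and every Borel map $\mathcal A$ satisfy*
$$
\|\mathcal G-\mathcal A\circ\mathcal E\|_{L^2(\mu_0)}\ge P^{-\beta-\epsilon}.
$$

For $\nu=3$, the value used for EIT in [1], the contrasts $K=2,5,100$ give $\beta\approx1.75,\ 1.54,\ 0.94$. The grid recovers the field $w$ itself at the classical rate $P^{-\nu/2}$. Hence for $K>3+2\sqrt2$, the finitely many voltages are harder to approximate than the whole field.

For the proof, put
$$
\gamma=\max\{\alpha,\tfrac12\},\qquad \kappa=\min\{1,4\gamma-2\},\qquad\text{so that}\quad 2\beta=(\nu+\kappa/2)(1+\alpha-\gamma).
$$
Fix a smooth nondecreasing $\Psi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. For small $\delta>0$, let
$$
H_\delta(t)=\sigma_1+\sum_{i<M}(\sigma_{i+1}-\sigma_i)\Psi\big((t-c_i)/\delta\big).
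$$
Fix a current $I$, let $u_\delta$ be the potential for $H_\delta(w)$, and define
$$
m_\delta(Q)=\frac1\delta\int_{Q\cap\Omega}1_{\operatorname{dist}(w,\mathcal C)\le\delta}\,|\nabla u_\delta|^2 .
$$
We write $a\lessapprox b$ if, for every $\epsilon>0$, we have $a\le C_\epsilon\delta^{-\epsilon}b$ for all small $\delta$. The next two lemmas are proved in Appendices A and B.

**Lemma 1.** *Let $Q,Q'$ range over the squares of any grid of mesh $h\in[\delta,1]$. Then*
$$
\mathbb E\sum_Qm_\delta(Q)^2\lessapprox\delta^{2\alpha-2\gamma}h^\kappa. \tag{7}
$$
*For a fixed disc $B\Subset\Omega$ and small $h$,*
$$
\Big(\sum_{Q,Q'\subset B}\big(\mathbb E[m_\delta(Q)m_\delta(Q')]\big)^2\Big)^{1/2}\lessapprox\delta^{2\alpha-2\gamma}h^{1+\kappa}. \tag{8}
$$

**Lemma 2.** *Let $I\neq0$ and $\lambda>\alpha$, and let $c=c_i$ be a threshold at which $K$ is attained. There are a disc $B\Subset\Omega$, constants $r_0,C_0>0$, and events $A_r$ for $0<r\le r_0$, with $\mathbb P(A_r)\gtrsim r^2$ and the following property. On $A_r$ we have $\|w\|_{C^2}\le C_0$, and for $0<\tau\le r^2$ the potential $u$ for $H(w)$ satisfies*
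$$
\int_S|\nabla u|^2\gtrsim\tau r^{2\lambda-2},\qquad S=\{x\in\tfrac12B:\ 0<w(x)-c<\tau,\ |\nabla w(x)|\le C_0r\}.
$$

*Proof of Theorem 1:* Put $F(w)=f(H(w))$ and $F_\delta(w)=f(H_\delta(w))$. By polarization, each component of $\mathcal G$ is a linear combination of two functions of the form $F$. Conversely, for $I=I^{(1)}$ the function $F$ is a linear functional of $\mathcal G$. It therefore suffices to prove both bounds for $F$, up to constants.

**Step 1: smoothing error.** Both $|\partial_tH_\delta(t)|$ and $|\partial_\delta H_\delta(t)|$ are $\lesssim\delta^{-1}1_{\operatorname{dist}(t,\mathcal C)\le\delta}$. Hence
$$
|\partial_\delta F_\delta|\lesssim m_\delta(\Omega),\qquad |DF_\delta(w)v|\lesssim\sum_Qm_\delta(Q)\sup_{Q\cap\Omega}|v|. \tag{9}
$$
The set $\{w\in\mathcal C\}$ almost surely has area zero, so $F_\delta\to F$ almost surely. By (7) with $h=1$, and since $\alpha-\gamma>-1/2$,
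$$
\|F-F_\delta\|_2\lesssim\int_0^\delta\|m_t(\Omega)\|_2\,dt\lessapprox\delta^{1+\alpha-\gamma}. \tag{10}
$$

**Step 2: encoding error.** Let $\mathcal E$ record the values on $h\mathbb Z^2\cap\Omega$, where $h\asymp P^{-1/2}$ is chosen so that there are at most $P$ points. Let $\|v\|_{\mathcal H}\le1$ and $\mathcal Ev=0$. The zeros of $v$ have fill distance $O(h)$, so the scattered-zeros inequality of [19] gives $\|v\|_{L^2(\Omega)}\lesssim h^{\nu+1}$. By interpolation, $\|v\|_{H^k(\Omega)}\lesssim h^{\nu+1-k}$ for $k=0,1,2$. Extend $v|_\Omega$ by an operator bounded on these three spaces, and apply the scaled Sobolev inequality on each square. This gives
$$
\sum_Q\sup_{Q\cap\Omega}|v|^2\lesssim\sum_{k=0}^2h^{2k-2}\|v\|_{H^k(\Omega)}^2\lesssim h^{2\nu}.
$$
By (1), (9), Cauchy–Schwarz and (7), we obtain $\mathsf V(F_\delta\mid\mathcal Ew)\lessapprox\delta^{2\alpha-2\gamma}h^{2\nu+\kappa}$. Choose $\delta=h^{\nu+\kappa/2}$. Together with (10), this yields
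$$
\mathsf V(F\mid\mathcal Ew)^{1/2}\lessapprox\delta^{1+\alpha-\gamma}=h^{2\beta}. \tag{11}
$$

**Step 3: the network.** Put $\Lambda=\log(1/\delta)$. By Fernique's theorem, $\{\|w\|_{C^2}>\Lambda\}$ is negligible. Outside this event, $\|\Delta u_\delta\|_{L^2}\lesssim\Lambda/\delta$ and $\|\partial_nu_\delta\|_{L^2(\partial\Omega)}\lesssim1$. Regularity for the Neumann problem then gives $\|u_\delta\|_{H^{3/2}}\lesssim\Lambda/\delta$.

Discretize (5) using the restrictions to $\Omega$ of continuous piecewise bilinear functions of mesh $\delta^3$. This space has dimension $n\lesssim\delta^{-6}$. The Galerkin error in $f$ equals the squared energy error, so it is $\lesssim\delta^3(\Lambda/\delta)^2\lessapprox\delta$.

Let $\hat H$ be a piecewise linear interpolant of $H_\delta$ with $O(1/\delta)$ nodes and error at most $\delta$. It is exactly a ReLU network. On each fine square, replace the conductivity by $\hat H(w(z))$, where $z\in\Omega$ is a point of that square. This changes the Galerkin value by $O(\delta)$.

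Take a basis that is orthonormal for the form (5) with conductivity $\sigma_+$. The Galerkin value becomes $b^TA^{-1}b$, where $|b|\lesssim1$ and $A$ is affine in the numbers $\hat H(w(z))$. For every input, $(\sigma_-/\sigma_+)\mathrm{Id}\le A\le\mathrm{Id}$. Thus $O(\Lambda)$ steps of the contraction $v\mapsto(\mathrm{Id}-A)v+b$ compute $A^{-1}b$ within $\delta$.

A ReLU network of size and depth $O(\Lambda)$ multiplies two bounded numbers within $\delta/n^2$ [14, Proposition 3]. Using it for every product adds an error $O(\delta)$. We obtain a network $\mathcal N$ acting on the values $w(z)$. It has bounded output, depth $O(\Lambda^2)$ and size $\delta^{-O(1)}$, and it satisfies $\|F_\delta-\mathcal N\|_2\lessapprox\delta$.

It remains to use only the $P$ encoded values. Write $w=w_1+w_2$ with $w_1=\mathbb E[w\mid\mathcal Ew]$, and let $w_2'$ be a copy of $w_2$ independent of $w$. Then $w'=w_1+w_2'$ has the law of $w$, and $\|F(w)-F(w')\|_2^2=2\mathsf V(F\mid\mathcal Ew)$. By (10) and (11),
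$$
\|F(w)-\mathcal N(w_1+w_2')\|_2\lessapprox h^{2\beta}.
$$
By Fubini's theorem, some fixed realization of $w_2'$ satisfies the same bound. For that realization, the inputs of $\mathcal N$ are affine functions of $\mathcal Ew$. This proves (i).

**Step 4: variance at scale $h$.** Fix $\lambda>\alpha$ and use the notation of Lemma 2. Let $h$ be small, let $\tau=h^\nu/\log(1/h)$, and let $\sqrt\tau\le r\le r_0$. Let $Q_j$ be the squares of an $h$-grid contained in $B$, and $Q_j^\circ$ the concentric squares of side $h/2$. Averaging over translations of the grid, we find one for which
$$
\mathbb E\Big[1_{A_r}\sum_j\int_{S\cap Q_j^\circ}|\nabla u|^2\Big]\ge\frac14\,\mathbb E\Big[1_{A_r}\int_S|\nabla u|^2\Big]\gtrsim\tau r^{2\lambda}. \tag{12}
$$

Let $\phi_j\in C_c^\infty(Q_j)$ be rescaled copies of one bump, with $0\le\phi_j\le\tau$ and $\phi_j=\tau$ on $Q_j^\circ$. Their supports are disjoint, so $\|\sum a_j\phi_j\|_{H^k}\lesssim\tau h^{1-k}|a|$ for integers $k\ge0$. By interpolation this also holds for $k=\nu+1$. Hence $\|\Gamma\|\lesssim\log^{-2}(1/h)$, and (2)–(4) apply. Since $\nu>2$, we also have $2\|\phi_j\|_{C^2}\le1$ and $2|\nabla\phi_j|\le\sqrt\tau\le h$.

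Let $O_j$ be the event that $\|\tilde w\|_{C^2(Q_j)}\le C_0+1$ and that some $x\in Q_j$ satisfies
$$
|\tilde w(x)-c|\le3\tau,\qquad|\nabla\tilde w(x)|\le(C_0+1)r.
$$
Put $\ell=\min\{r,h\}$. On $O_j\cap\{|\xi_j|\le1\}$, Taylor's formula gives $|w-c|\le Cr\ell$ and $|\nabla w|\le Cr$ on a subset of $Q_j$ of area $\gtrsim\ell^2$. The vector $(w(x),\nabla w(x))$ has a bounded density, so the expected area of such points in $Q_j$ is $\lesssim h^2r^3\ell$. Since $\xi_j$ is independent of $O_j$,
$$
\sum_j\mathbb P(O_j)\lesssim r^3/\ell. \tag{13}
$$

On $O_j\cap\{1\le\xi_j\le2\}$, both $w$ and $w-2\xi_j\phi_j$ lie within $O(h)$ of $c$ on $Q_j$, and they agree elsewhere. The difference of their conductivities therefore has the sign of $\sigma_{i+1}-\sigma_i$. By (6), the integrand defining $b_j$ has a fixed sign on $O_j$.

Now suppose that $A_r$ holds, that $1\le\xi_j\le2$, and that $S$ meets $Q_j^\circ$. Then $O_j$ holds, and the two conductivities differ on all of $S\cap Q_j^\circ$. Using (6), then (4) and (12), we get
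$$
\sum_j\mathbb E[|b_j|1_{O_j}]\gtrsim\sum_j\mathbb E\Big[1_{A_r}1_{1\le\xi_j\le2}\int_{S\cap Q_j^\circ}|\nabla u|^2\Big]\gtrsim\tau r^{2\lambda}.
$$
The negligible event in (4) does not affect this bound, because the total energy is bounded. By (3), (13) and Cauchy–Schwarz,
$$
\mathsf V(F\mid\tilde w)\gtrsim\tau^2r^{4\lambda-3}\min\{r,h\}.
$$
The choices $r=r_0$, $r=h$ and $r=\sqrt\tau$ give, up to constants, the lower bounds $\tau^2h$, $\tau^2h^{4\lambda-2}$ and $\tau^{1+2\lambda}$. These correspond to the three cases in the definition of $\beta$. Given $\eta\in(0,1/4)$, take $\lambda$ close to $\alpha$ and the appropriate $r$. For all small $h$ we then have
$$
\mathsf V(F\mid\tilde w)\ge h^{4\beta+\eta/2}. \tag{14}
$$

**Step 5: arbitrary linear encoders.** Define $h$ by $P=h^{-2+4\eta}$, and let $\mathcal E$ be a linear encoder. By (2), $\mathcal Ew$ is a function of $(\tilde w,\Pi\xi)$ for a deterministic orthogonal projection $\Pi$ of rank at most $P$. The vectors $\Pi\xi$ and $\Pi^\perp\xi$ are independent. The Efron–Stein inequality, applied conditionally on $\tilde w$, gives
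$$
\mathsf V(F\mid\mathcal Ew)\ge\mathsf V(F\mid\tilde w,\Pi\xi)\ge\mathsf V(F\mid\tilde w)-\mathsf V(F\mid\tilde w,\Pi^\perp\xi). \tag{15}
$$
By (9), $|\partial_{\xi_j}F_\delta|\lesssim h^\nu m_\delta(Q_j)$. Also $\sum_{j,k}\Pi_{jk}^2\le P$. Hence (1), Cauchy–Schwarz and (8) give
$$
\mathsf V(F_\delta\mid\tilde w,\Pi^\perp\xi)\le\sum_{j,k}\Pi_{jk}\,\mathbb E[\partial_{\xi_j}F_\delta\,\partial_{\xi_k}F_\delta]\lessapprox\sqrt P\,\delta^{2\alpha-2\gamma}h^{2\nu+1+\kappa}=\delta^{2\alpha-2\gamma}h^{2\nu+\kappa+2\eta}.
$$
Choose $\delta=h^{\nu+\kappa/2+\eta}$. By (10), and since $2(1+\alpha-\gamma)\ge1$,
$$
\mathsf V(F\mid\tilde w,\Pi^\perp\xi)\lessapprox\delta^{2(1+\alpha-\gamma)}\le h^{4\beta+\eta}.
$$
So (14) and (15) give $\mathsf V(F\mid\mathcal Ew)\ge\frac12h^{4\beta+\eta/2}$ for small $h$, uniformly in $\mathcal E$. Since $\eta$ is arbitrary, (ii) follows. ∎

### 4.2. The forward operator of QPAT

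This case is simpler, and the contrast does not affect the exponent.

**Theorem 2.** *For $\mathcal G=\mathcal G_{\rm QPAT}$, the values at $P$ equispaced points and a ReLU network achieve $L^2(\mu_0)$ error $\lesssim P^{-s}$. For large $P$, every point encoder has error $\gtrsim P^{-s}/\log P$, whatever the approximator.*

*Proof:* Let $a,a'$ correspond to $w,w'$, and let $z_k\in H^1_0(\Omega)$ solve $(-\Delta+a')z_k=\varphi_k$. Since $au=\Delta u$, integration by parts gives
$$
\mathcal G_k(w)-\mathcal G_k(w')=\lambda_k\langle u'-u,\varphi_k\rangle=\lambda_k\int_\Omega(a-a')uz_k. \tag{16}
$$
By the comparison principle, $u$ and $z_k$ are uniformly bounded, and $uz_1$ is uniformly positive on compact subsets of $\Omega$. As $\Omega$ is bounded, polar coordinates give $|\mathcal G(w)-\mathcal G(w')|\lesssim\|w-w'\|_{L^1(\mathbb T)}$.

If $v$ vanishes at $P$ equispaced points, the error bound for trigonometric interpolation gives $\|v\|_{L^2}\lesssim P^{-s}\|v\|_{H^s}$. So (1) yields $\mathsf V(\mathcal G\mid\mathcal Ew)\lesssim P^{-2s}$. ReLU networks are dense in $L^2$ of the law of $\mathcal Ew$, which proves the upper bound.

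For the lower bound, divide $\mathbb T$ into $2P$ equal open arcs, and choose $P$ of them containing no encoder point. On these place nonnegative rescaled bumps $\phi_j$ of height $\tau=P^{1/2-s}/\log P$. Then (2)–(4) apply with $h=1/P$, and $\mathcal Ew=\mathcal E\tilde w$.

By (16), $F=\mathcal G_1$ is nondecreasing in $w$. With positive probability, $w$ is uniformly within $1$ of a fixed, sufficiently negative constant. On this event, (16) gives $F(w)-F(w-2\xi_j\phi_j)\gtrsim\tau/P$ for $1\le\xi_j\le2$. Hence $\mathbb Eb_j\gtrsim\tau/P$, and (3) gives $\mathsf V(F\mid\mathcal Ew)\gtrsim\tau^2/P$. ∎

### 4.3. The surrogate posterior

Upper bounds like (i) below are standard; see [1, 20]. Part (ii) makes the resulting rates optimal.

**Theorem 3.** *In both imaging problems, the following hold.*

*(i) Every surrogate satisfies $\bar d(\mu_\theta)\lesssim\|\mathcal G-\mathcal G_\theta\|_2$. The same bound holds for $d_{\rm Hell}(\mu^y,\mu_\theta^y)$, uniformly on bounded sets of $y$.*

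*(ii) If $d\tilde\mu^y/d\mu_0$ is a Borel function of $(y,\mathcal Ew)$, then $\bar d(\tilde\mu)^2\gtrsim\mathsf V(\mathcal G\mid\mathcal Ew)$.*

*Consequently, the optimal value of $\bar d$ is $P^{-\beta+o(1)}$ for EIT with linear encoders, and $P^{-s+o(1)}$ for QPAT with point encoders. The networks of Theorems 1 and 2 attain these rates.*

*Proof:* Let $p_a$ be the density of $N(a,\Sigma)$. The map $a\mapsto\sqrt{p_a(y)}$ is Lipschitz uniformly in $y$, and
$$
\int(\sqrt{p_a}-\sqrt{p_b})^2dy=2\big(1-e^{-|\Sigma^{-1/2}(a-b)|^2/8}\big). \tag{17}
$$
The inequality $\big\|g/\|g\|-g'/\|g'\|\big\|\le2\|g-g'\|/\|g\|$ gives
$$
Z_y\,d_{\rm Hell}(\mu^y,\mu^y_\theta)^2\le2\,\mathbb E\Big(\sqrt{L_y}-\sqrt{L_y^\theta}\Big)^2 .
$$
Since $\mathcal G$ is bounded, $Z_y$ is bounded below on bounded sets. This proves the local bound in (i). Integrating in $y$ and using (17) proves the averaged bound.

For (ii), let $w,w'$ be conditionally independent and identically distributed given $\mathcal Ew$. Then
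$$
2Z_y\,d_{\rm Hell}(\mu^y,\tilde\mu^y)^2\ge\mathsf V\big(\sqrt{L_y}\mid\mathcal Ew\big)=\tfrac12\mathbb E\Big(\sqrt{L_y(w)}-\sqrt{L_y(w')}\Big)^2 .
$$
Integrate in $y$. By (17) and the boundedness of $\mathcal G$, we get $\bar d(\tilde\mu)^2\gtrsim\mathbb E|\mathcal G(w)-\mathcal G(w')|^2=2\mathsf V(\mathcal G\mid\mathcal Ew)$. ∎

## 5. Conclusion

For planar EIT with a Matérn level-set prior, accuracy $\varepsilon$ requires $\varepsilon^{-1/\beta+o(1)}$ linear features, and that many grid values suffice. This holds for the forward map and for the posterior error averaged over the data. At low contrast, regular pieces of the interface determine the rate. At higher contrast, rare saddle points with values close to a threshold force a slower rate.

We have not optimized the polynomial size of the network or analysed its training. Three-dimensional domains and priors with $\nu\le2$ are not covered.

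## Appendix A. Proof of Lemma 1

We always have $m_\delta(\Omega)\lesssim1/\delta$. We may therefore discard the negligible event $\|w\|_{C^2}>\Lambda=\log(1/\delta)$. Write
$$
\sigma=H_\delta(w),\qquad u=u_\delta,\qquad\rho=|\nabla w|+\sqrt\delta,\qquad d=\operatorname{dist}(\cdot,\partial\Omega)+\delta,
$$
and let $\mathcal D(z,r)=\int_{B(z,r)\cap\Omega}\sigma|\nabla u|^2$.

### A.1. Local energy

We show that, uniformly in $x\in\Omega$,
$$
\delta^{-2}\mathcal D(x,\delta)\lessapprox\delta^{\alpha-\gamma}\big(\rho(x)^{2\gamma-2}+d(x)^{2\gamma-2}\big). \tag{18}
$$
Fix a small $\epsilon>0$. Consider small balls $B(z,r)$ that lie in $\Omega$ or are centred on $\partial\Omega$. The set $T=\partial B(z,r)\cap\Omega$ is then a circle or an arc of angle $\pi+O(r)$. Let $\omega=\omega(z,r)$ be the largest constant such that
$$
\omega^2\min_{k\in\mathbb R}\int_T\sigma(v-k)^2d\vartheta\le\int_T\sigma(\partial_\vartheta v)^2d\vartheta\quad\text{for all }v\in H^1(T).
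$$
With $k$ the weighted mean of $u$ on $T$, integration by parts gives, for almost every $r$,
$$
\mathcal D(z,r)=\int_T\sigma(u-k)\partial_ru+\int_{\partial\Omega\cap B(z,r)}(u-k)\,\sigma\partial_nu .
$$
The first term is at most $r\,\partial_r\mathcal D/(2\omega)$. The flux $\sigma\partial_nu=\sum_lz_l^{-1}(U_l-u)1_{e_l}$ is uniformly bounded in every $L^p(\partial\Omega)$ with $p<\infty$. The scaled trace and Poincaré inequalities give $\|u-k\|_{L^2(\partial\Omega\cap B(z,r))}\lesssim(r\mathcal D)^{1/2}$. So the second term is at most $\epsilon\mathcal D+C_\epsilon r^{2-\epsilon}$. For small $r$, the increasing function $\tilde{\mathcal D}=\mathcal D+r^{2-2\epsilon}$ therefore satisfies
$$
r\,\partial_r\tilde{\mathcal D}\ge(2\min\{\omega,1\}-3\epsilon)\,\tilde{\mathcal D}. \tag{19}
$$

We claim that there is $\eta=\eta(\epsilon)>0$ such that the following hold for $r\le\eta/\Lambda$.

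- **(a)** We have $\omega\ge\alpha-\epsilon$.
- **(b)** If also $r\le\eta\rho(z)/\Lambda$, then $\omega\ge1-\epsilon$ on circles and $\omega\ge\frac12-\epsilon$ on arcs. For each $z$ there may be one exceptional interval of radii, of the form $[r_1,\eta^{-2}r_1]$.

For (a), the oscillation of $w$ on the ball is at most $2\eta$, so $\sup\sigma/\inf\sigma\le K$ there. The weighted Wirtinger inequality of [11] states that $\omega\ge\frac4\pi\arctan K^{-1/2}$ for any such weight on a circle. Arcs reduce to circles by rescaling the angle to $\pi$ and reflecting evenly.

For (b), first consider two model weights, each allowed to be constant.

- *A weight equal to $A$ and $A'$ on two complementary half circles has $\omega\ge1$.* Let $v$ have weighted mean zero, and put $v_\pm(\vartheta)=v(\pm\vartheta)$ on $(0,\pi)$. Then $Av_++A'v_-$ has mean zero, and $v_+-v_-$ vanishes at both ends. Apply Wirtinger's inequality to each. Then use, for $v$ and for its derivative, the identity
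$$(A+A')(Av_+^2+A'v_-^2)=(Av_++A'v_-)^2+AA'(v_+-v_-)^2.$$
- *A weight on $(0,\pi)$ with one jump has $\omega\ge1/2$.* By reflection, assume it is nonincreasing. It is then a positive combination of indicators of intervals $(0,t)$. For $t\le\pi$ we have $\int_0^t(v-v(0))^2\le4\int_0^t(v')^2$.

The models with values in $[\sigma_-,\sigma_+]$ form a compact set in $L^1$. Moreover, $\omega$ is lower semicontinuous under $L^1$ convergence of weights in this range, since normalized minimizers have subsequences converging uniformly and weakly in $H^1$. It thus suffices to show that $\sigma|_T$ is within $O(\eta)$ of a model in $L^1(d\vartheta)$.

Put $g=|\nabla w(z)|$. If $g\le\sqrt\delta$, then $|w-w(z)|\le rg+\Lambda r^2\lesssim\eta\delta$ on $T$, so $\sigma$ has oscillation $O(\eta)$. Otherwise $r\le2\eta g/\Lambda$, and
$$
w(z+re)=w(z)+rg\,(e\cdot n+O(\eta)),\qquad n=\nabla w(z)/g,\quad|e|=1 .
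$$
Let $a=\operatorname{dist}(w(z),\mathcal C)+\delta$. If $rg\le\eta a$, then $\sigma|_T$ is constant when $a\ge3\delta$, and has oscillation $O(\eta)$ when $a<3\delta$. If $rg\ge a/\eta$, then $\sigma$ is constant on each of the sets $\{\pm e\cdot n>C\eta\}$. The remaining radii form the exceptional interval. This proves (b).

Now fix $x\in\Omega$, and let $\bar x$ be a nearest boundary point. Use (19) with centre $x$ for $\delta\le r\le|x-\bar x|$, and with centre $\bar x$ for $r\ge2d(x)$. These balls are nested. Put $r_*=\min\{\rho(x),d(x),1\}$. By (a) and (b),
$$
\min\{\omega,1\}\ge\gamma+(1-\gamma)1_{r\le r_*}-(\gamma-\alpha)1_{r>\sqrt\delta}-\epsilon
$$
for all $r\in[\delta,1]$ outside a set of $dr/r$-measure $O_\epsilon(\log\Lambda)$. On that set we use only the monotonicity of $\tilde{\mathcal D}$ under inclusion of balls. The total energy is bounded, so integrating (19) gives
$$
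\mathcal D(x,\delta)\lessapprox\delta^{2\gamma}(\delta/r_*)^{2-2\gamma}\delta^{\alpha-\gamma}.
$$
This implies (18).

### A.2. Two-point estimates

Let $\chi(x)=\delta^{-1}1_{\operatorname{dist}(w(x),\mathcal C)\le2\Lambda\delta}$. For $x\ne y$ in $\Omega$ and $\ell=|x-y|+\delta$, we show that
$$
\mathbb E[\chi(x)\chi(y)]\lessapprox\ell^{-1},\qquad\mathbb E[\chi(x)\chi(y)\rho(x)^{4\gamma-4}]\lessapprox\ell^{\kappa-2}. \tag{20}
$$
We use divided differences, as is usual with Rice formulas. Write $y=x+te$ with $|e|=1$ and $t>0$, and set
$$
Y=\Big(w(x),\ \frac{w(y)-w(x)}t,\ \frac{w(y)-w(x)-t\partial_ew(x)}{t^2},\ \partial_{e^\perp}w(x)\Big).
$$
As $t\to0$, the vector $Y$ converges in mean square to $(w,\partial_ew,\frac12\partial_e^2w,\partial_{e^\perp}w)(x)$. The spectral density is positive, so this limit and each $Y$ are nondegenerate. By compactness, $Y$ and its marginals have uniformly bounded densities.

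The event $\chi(x)\chi(y)\ne0$ confines $Y_1$ to a set of length $O(\Lambda\delta)$, and then $Y_2$ to a set of length $O(\Lambda\delta/t)$. Since $\partial_ew(x)=Y_2-tY_3$, the event $|\nabla w(x)|\le r$ further confines $Y_3$ and $Y_4$ to intervals of lengths $2r/t$ and $2r$.

For $t\ge\delta$, the constraints on $Y_1,Y_2$ give the first bound in (20). Adding the constraint on $Y_4$, and then the one on $Y_3$, gives
$$
\mathbb E[\chi(x)\chi(y)1_{|\nabla w(x)|\le r}]\lessapprox\min\{r/\ell,\ r^2/\ell^2\}\qquad(\sqrt\delta\le r\le1).
$$
For $t<\delta$, the same bounds follow from the constraints on $Y_1$ and $Y_4$ alone.

Put $p=4-4\gamma\in(0,2]$. The last minimum is at most $r^p\ell^{-\max\{1,p\}}=r^p\ell^{\kappa-2}$. Summing over the dyadic ranges of $\rho(x)$ in $[\sqrt\delta,1]$, and using the first bound when $\rho(x)>1$, proves (20).

### A.3. Summation

For $y\in\Omega$ we have $|B(y,\delta)\cap\Omega|\gtrsim\delta^2$, and $|w-w(y)|\le\Lambda\delta$ on this ball. Fubini's theorem and (18) therefore give
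$$
m_\delta(Q)\lessapprox\delta^{\alpha-\gamma}\int_{3Q\cap\Omega}\chi\,(\rho^{2\gamma-2}+d^{2\gamma-2}). \tag{21}
$$
By (20) and the inequality $2ab\le a^2+b^2$,
$$
\mathbb E\sum_Qm_\delta(Q)^2\lessapprox\delta^{2\alpha-2\gamma}\iint_{|x-y|\le5h}\Big(\ell^{\kappa-2}+\frac{d(x)^{2\gamma-2}d(y)^{2\gamma-2}}{\ell}\Big)dx\,dy ,
$$
where $x,y$ range over $\Omega$. The first term has integral $\lessapprox h^\kappa$.

For the second term, consider the pairs with $\ell\asymp t$ for a dyadic $t$, and cover $\Omega$ by a grid of mesh $t$. For each integer $0\le n\lesssim1/t$, there are $O(1/t)$ squares whose distance to $\partial\Omega$ lies in $[nt,(n+1)t)$. Since $2\gamma-2\ge-1$, the integral of $d^{2\gamma-2}$ over such a square is $\lessapprox t^{2\gamma}(1+n)^{2\gamma-2}$. By Cauchy–Schwarz over neighbouring squares, these pairs contribute
$$
\lessapprox t^{4\gamma-2}\sum_{n\lesssim1/t}(1+n)^{4\gamma-4}\lessapprox t^\kappa .
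$$
Summing over $\delta\lesssim t\lesssim h$ proves (7).

For squares in $B$ we have $d\gtrsim1$ in (21), so
$$
\mathbb E[m_\delta(Q)m_\delta(Q')]\lessapprox\delta^{2\alpha-2\gamma}h^{2+\kappa}\big(1+\operatorname{dist}(Q,Q')/h\big)^{\kappa-2}.
$$
Since $2\kappa-4\le-2$, the squares of the last factor sum over $Q'$ to $O(\log(1/h))$. There are $O(h^{-2})$ squares $Q$, and (8) follows. ∎

## Appendix B. Proof of Lemma 2

Write $B_r=B(0,r)$ and $\mathcal D(r)=\int_{B_r}\sigma|\nabla v|^2$ for the conductivity and solution under discussion. Let $q(x)=\pm(x_1^2-x_2^2)$ and $\sigma_*=\sigma_{i+1}1_{q\ge0}+\sigma_i1_{q<0}$. Choose the sign so that $\sigma_*$ takes its larger value on $\{|x_1|>|x_2|\}$.

The periodic problem $-(\sigma_*\Theta_k')'=\alpha_k^2\sigma_*\Theta_k$ has a discrete set of exponents $\alpha_k\ge0$. Its eigenfunctions form an orthonormal basis of $L^2(\sigma_*d\vartheta)$. Every $H^1$ solution of $\nabla\cdot\sigma_*\nabla v=0$ in a disc about the origin thus satisfies
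$$
v=\sum_ka_kr^{\alpha_k}\Theta_k(\vartheta),\qquad\mathcal D(r)=\sum_k\alpha_ka_k^2r^{2\alpha_k}. \tag{22}
$$
One exponent is $\alpha$. An eigenfunction for it is
$$
\Theta(\vartheta)=\begin{cases}\cos\alpha\vartheta,&|\vartheta|\le\pi/4,\\ \sqrt K\sin\big(\alpha(\pi/2-|\vartheta|)\big),&\pi/4\le|\vartheta|\le\pi/2,\end{cases}
$$
extended oddly in $x_1$. Both transmission conditions reduce to $\tan(\alpha\pi/4)=K^{-1/2}$. Decreasing $\lambda>\alpha$ if necessary, we assume that $\lambda\notin\{\alpha_k\}$.

### B.1. A configuration that excites the singularity

The potential $u_0$ for the constant conductivity $\sigma_i$ is harmonic, and it is nonconstant because $I\ne0$. Choose coordinates and $R$ such that $B_{2R}\subset\Omega$ and $\partial_1u_0>0$ on $\bar B_R$. We take $B=B_R$.

For small $\varrho>0$, let $\zeta$ be a smooth radial cutoff with values in $[0,1]$, equal to $1$ on $B_\varrho$ and to $0$ outside $B_{2\varrho}$. Put
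$$
w_0=c+\zeta q-(1-\zeta)\varrho^2 .
$$
Its values lie in $(c_{i-1},c_{i+1})$. The set $\{w_0=c\}$ has area zero, since it meets each circle about the origin in a finite set. The conductivity $H(w_0)$ is even in $x_1$. It equals $\sigma_*$ on $B_\varrho$ and $\sigma_i$ outside $B_{2\varrho}$.

As $\varrho\to0$, its potential $u$ converges to $u_0$ in $H^1$, and hence in $C^1$ near $\partial B_R$. The odd part $u^o(x)=u(x_1,x_2)-u(-x_1,x_2)$ solves the same equation in $B_R$. On the right half of $\partial B_R$ we have $u_0^o\gtrsim x_1$ and $|u^o-u_0^o|\le o(1)x_1$. Fix $\varrho$ so small that $u^o>0$ there.

By the strong maximum principle, $u^o>0$ in the right half disc. Hence, for $r<\varrho$,
$$
\int_{\partial B_r}\sigma_*u\,\Theta=\int_{\partial B_r\cap\{x_1>0\}}\sigma_*u^o\,\Theta>0 .
$$
So (22) gives $\mathcal D(r)\gtrsim r^{2\alpha}$. Since $\lambda>\alpha$, there are arbitrarily small $r_0$ with
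$$
\mathcal D(r_0/2)>4^{-\lambda}\mathcal D(r_0), \tag{23}
$$
for otherwise $\mathcal D(r)=O(r^{2\lambda})$. Fix one such $r_0\le\min\{\varrho/4,1/2\}$.

### B.2. Two stability properties

We claim that there are $\eta_1,\theta>0$ with the following property. Let $\|W-q\|_{C^2(B_1)}\le\eta_1$ and $\sigma=\sigma_{i+1}1_{W\ge0}+\sigma_i1_{W<0}$. If $v\in H^1(B_1)$ solves $\nabla\cdot\sigma\nabla v=0$ and $\mathcal D(1/2)\ge4^{-\lambda}\mathcal D(1)$, then
$$
\mathcal D(1/4)\ge4^{-\lambda}\mathcal D(1/2), \tag{24}
$$
$$
\int_{B_1\cap\{0<W<t\}}|\nabla v|^2\ge\theta t\,\mathcal D(1)\qquad(0<t\le1). \tag{25}
$$

Suppose not. Take counterexamples $W_n,v_n$ with $\eta_1=\theta=1/n$, normalized so that $v_n$ has mean zero and $\mathcal D_n(1/2)=1$. Then $\sigma_n\to\sigma_*$ in measure. A subsequence of $v_n$ converges weakly in $H^1(B_1)$ to a solution $v$ for $\sigma_*$. The convergence is strong in $H^1_{\rm loc}$, by Caccioppoli's inequality for the equation $\nabla\cdot\sigma_n\nabla(v_n-v)=\nabla\cdot(\sigma_*-\sigma_n)\nabla v$. The limit has $\mathcal D(1/2)=1$ and $\mathcal D(1)\le4^\lambda$.

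If (24) fails infinitely often, then also $\mathcal D(1/4)\le4^{-\lambda}$. By (22), the numbers $p_k=\alpha_ka_k^24^{-\alpha_k}$ sum to one and satisfy
$$
\sum_kp_k\big(4^{\alpha_k-\lambda}+4^{\lambda-\alpha_k}\big)\le2 .
$$
This is impossible, because every bracket exceeds $2$.

For (25), we use the piecewise Schauder estimate [21]. It states that if $\sigma$ is constant on each side of a $C^2$ curve, then gradients of solutions are locally Hölder continuous up to the curve from each side. The bounds are uniform for uniformly $C^2$ curves and solutions of bounded energy.

There is a point $z\in B_1\setminus\{0\}$ with $q(z)=0$ at which the limit of $\nabla v$ from $\{q>0\}$ is nonzero. Otherwise the transmission conditions would make both one-sided gradients vanish on all four rays. The holomorphic function $\partial_1v-\mathrm i\,\partial_2v$ would then vanish in every sector, contradicting $\mathcal D(1/2)=1$.

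The gradients $\nabla v_n$ converge locally uniformly in $\{q>0\}$. By the Schauder estimate, there is therefore a fixed small disc $B'$ about $z$ such that $|\nabla v_n|\gtrsim1$ on $B'\cap\{W_n>0\}$ for large $n$. Since $\nabla q(z)\ne0$, the set $B'\cap\{0<W_n<t\}$ has area $\gtrsim t$ for $0<t\le1$. So (25) holds for large $n$ with a fixed positive constant. This contradiction proves the claim.

### B.3. Iteration and probability

Let $\eta>0$ be small. Every $w$ with $\|w-w_0\|_{C^2}<\eta$ has a unique critical point $x_w$ in $B_\varrho$, and $|x_w|\le\eta$. By continuity of the potential, (23) persists for $H(w)$ and balls centred at $x_w$, with $\mathcal D(x_w,r_0)\gtrsim1$. Define
$$
A_r=\{\|w-w_0\|_{C^2}<\eta,\ |w(x_w)-c|\le\eta r^2\},\qquad C_0=\|w_0\|_{C^2}+1 .
$$

On $A_r$, for $r/2\le s\le r_0$, the function $W_s(x)=s^{-2}(w(x_w+sx)-c)$ satisfies $\|W_s-q\|_{C^2(B_1)}\le C\eta\le\eta_1$. Energy is invariant under planar dilations. We may thus iterate (24) along $s=2^{-k}r_0$ until $s\in(r/2,r]$. At that scale,
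$$
\mathcal D(x_w,s)\gtrsim r^{2\lambda},\qquad\mathcal D(x_w,s/2)\ge4^{-\lambda}\mathcal D(x_w,s).
$$
Apply (25) to $W_s$ with $t=\tau/r^2$. In the original coordinates, its domain of integration is contained in $S$. Hence $\int_S|\nabla u|^2\gtrsim\tau r^{2\lambda-2}$.

It remains to bound $\mathbb P(A_r)$. Apply (2) with one function $\phi$ that is a positive constant on $\Omega'$ and has $\|\phi\|_{\mathcal H}\le1/2$. On $\Omega'$ this gives $w=\tilde w+Z$, where $Z$ is a nondegenerate scalar Gaussian independent of $\tilde w$. The covariance of $\tilde w$ lies between $3/4$ and $1$ times that of $w$, so the two fields have the same Cameron–Martin space.

The support of a centred Gaussian measure is the closure of its Cameron–Martin space [16, Section 3.6]. The event $\|\tilde w-w_0\|_{C^2}<\eta/4$ therefore has positive probability. On it, $|\tilde w(x_{\tilde w})-c|\le\eta/2$, and $A_r$ holds whenever
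$$
|Z+\tilde w(x_{\tilde w})-c|\le\eta r^2 .
$$
This condition describes an interval of length $2\eta r^2$ inside $[-\eta,\eta]$. Hence $\mathbb P(A_r)\gtrsim r^2$. ∎
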